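# A Short Proof of the Convex Hull Formulation of the Quadratic Branch Flow Equation

Claude

*Autonomous unpublished manuscript*

*Abstract*—The branch flow model of AC power flow has one non-convex quadratic equation per line. Li and Vittal showed that, under voltage, current and thermal limits, its convex hull is obtained by adding one linear cut to the second order cone relaxation. This paper gives a short proof of their theorem. The cut is rewritten as a lower bound on the product of the current and voltage slacks, and both inclusions are read off from this form. No auxiliary proposition is needed. The only outside fact used is that a compact convex set in $\mathbb{R}^n$ is the convex hull of its extreme points, and an explicit version of the argument avoids even this.

*Index Terms*—Branch flow model, convex hull, convex relaxation, extreme point.

## I. INTRODUCTION

Optimization problems on radial distribution networks commonly describe the AC power flow by the *DistFlow* equations [1], a branch flow model (BFM). All of these equations are linear except for one quadratic equation on each line. Weakening it to an inequality gives the second order cone programming (SOCP) relaxation [2]. Li and Vittal [3] showed that one further linear inequality yields the convex hull of the quadratic equation within the operating limits of the line.

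Convex hulls of several related sets are known. Reference [4] treats the same equation with phase angle bounds in place of the thermal limit. It shows, by cases on the binding constraints, that every extreme point of the relaxation is feasible. In [5], the hull of any quadratic equation over a polytope is shown to be second order cone representable; the thermal limit, however, is not polyhedral. The product of two bounded variables is relaxed by the inequalities of McCormick [6], and [7] describes the hull when the product itself is also bounded. To my knowledge, the only earlier proof of the theorem of [3] is the original one.

This paper contributes a shorter proof of the full theorem. The strategy of examining extreme points is classical, and it is used in [4] and [5]. Multiplying two slacks to obtain a valid inequality is the device of [6], also used in [4]. The simplification comes from observing that the same product proves the converse. Wherever the product of squared current and squared voltage exceeds the squared thermal limit, all current and voltage bounds are inactive, so the point can slide parallel to the cut. No faces or vertices have to be listed.

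Section II states and proves the theorem. Section III turns the proof into an explicit decomposition and compares it with the proof in [3]. Section IV concludes.

## II. CONVEX HULL OF THE BRANCH FLOW EQUATION

### A. The Branch Equation and Its Limits

The theorem concerns one line, so bus and branch indices are dropped. With the symbols of Table I, the quadratic equation of the BFM is

$$|s|^2=\ell v, \tag{1}$$

and the operating limits are

$$0\le \ell\le\bar\ell, \tag{2a}$$

$$\underline v\le v\le\bar v, \tag{2b}$$

$$|s|^2\le \bar S^2. \tag{2c}$$

As in [3], the data satisfy $\bar S^2=\bar\ell\,v^{nom}$ and $0\le\underline v\le v^{nom}\le\bar v$.

TABLE I
NOMENCLATURE

| SYMBOL | QUANTITY |
|---|---|
| $s=(P,Q)$ | Active and reactive line flow, with $\lvert s\rvert^2=P^2+Q^2$ |
| $\ell$, $\bar\ell$ | Squared current magnitude and its limit |
| $v$ | Squared voltage magnitude at the sending bus |
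| $\underline v$, $v^{nom}$, $\bar v$ | Lower limit, nominal value and upper limit of $v$ |
| $\bar S$ | Thermal (apparent power) limit |
| $CH(\cdot)$ | Convex hull |

### B. The Convex Hull of Equation (1)

Write $x=(s,\ell,v)\in\mathbb{R}^4$, and let $\Omega_0$ be the set of points satisfying (1) and (2). Keeping the name used in [3], let $\Omega_2$ be the set of points satisfying (2) and

$$|s|^2\le \ell v, \tag{3a}$$

$$\bar v\,\ell+\bar\ell\,v\le\bar\ell\,(\bar v+v^{nom}). \tag{3b}$$

For $\ell,v\ge0$, inequality (3a) is the second order cone constraint

$$\big\|(\sqrt2P,\sqrt2Q,\ell,v)\big\|_2\le \ell+v,$$

which [3] abbreviates as $\|a^Tx\|_2-b^Tx\le0$. Hence $\Omega_2$ is convex and compact. By Minkowski's theorem, a compact convex subset of $\mathbb{R}^n$ is the convex hull of its extreme points [8, Corollary 18.5.1]. These are the points of the set that are not the midpoint of two distinct points of the set.

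**Theorem** (Li and Vittal [3])**.** $CH(\Omega_0)=\Omega_2$.

**Proof.** Since $\bar S^2=\bar\ell\,v^{nom}$, the cut (3b) is the expanded form of

$$\ell v-\bar S^2\le(\bar\ell-\ell)(\bar v-v). \tag{4}$$

(i) $CH(\Omega_0)\subseteq\Omega_2$.

On $\Omega_0$, the left side of (4) equals $|s|^2-\bar S^2\le0$, and the right side is nonnegative. Thus the convex set $\Omega_2$ contains $\Omega_0$.

(ii) $CH(\Omega_0)\supseteq\Omega_2$.

It is enough to show that every extreme point $x=(s,\ell,v)$ of $\Omega_2$ satisfies (1). Suppose that $\ell v>\bar S^2$. Then (2a), (2b) and (3a) are all strict at $x$:

- $\ell<\bar\ell$ and $v<\bar v$, because $(\bar\ell-\ell)(\bar v-v)>0$ by (4);
- $\ell>0$ and $v>\underline v$, because $\ell(v-\underline v)>\bar S^2-\bar\ell\,\underline v\ge0$;
- $|s|^2<\ell v$, because $|s|^2\le\bar S^2$.

The other two constraints, (2c) and (3b), are unaffected by a move along the nonzero vector $d=(0,0,\bar\ell,-\bar v)$. So $x\pm\varepsilon d\in\Omega_2$ for small $\varepsilon>0$, which contradicts extremality.

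Therefore $\ell v\le\bar S^2$, and the whole disc $\{(s',\ell,v): |s'|^2\le\ell v\}$ lies in $\Omega_2$. The point $x$ belongs to this disc and, being extreme, lies on its rim. This is (1). □

## III. APPLICATION: EXPLICIT DECOMPOSITION OF A RELAXED POINT

### A. Decomposition into Points of $\Omega_0$

The proof above is complete. Its two moves also express any $x\in\Omega_2$ explicitly as a convex combination of at most four points of $\Omega_0$, which gives (ii) without Minkowski's theorem.

If $\ell v\le\bar S^2$, choose a unit vector $n\in\mathbb{R}^2$ orthogonal to $s$. Then $x$ is the midpoint of the points

$$\Big(s\pm\sqrt{\ell v-|s|^2}\;n,\ \ell,\ v\Big)\in\Omega_0. \tag{5}$$

If $\ell v>\bar S^2$, the strictly concave quadratic

$$g(t)=(\ell+t\bar\ell)(v-t\bar v)-\bar S^2$$

has roots $t_-<0<t_+$. The set $\{t: x+td\in\Omega_2\}$ is a compact interval containing $0$. By the sliding step in (ii), no $t$ with $g(t)>0$ is an endpoint of this interval, so the interval contains $[t_-,t_+]$. Thus $x$ lies between the points $x+t_-d$ and $x+t_+d$ of $\Omega_2$. At each of them the product of the last two coordinates is $\bar S^2$, so (5) applies.

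### B. Discussion

**Comparison with the original proof**

The proof in [3] has three stages. Proposition 1 there asserts that four particular points on the cut hyperplane are linearly independent. Proposition 2 writes every point of that hyperplane within (2) as a convex combination of four such points, using two projections and a linear system for the weights. Valid inequalities for $\Omega_0$ are then checked on the two boundary pieces of $\Omega_2$ where (3a) or (3b) is tight. Part (ii) above replaces all three stages.

It also avoids two difficulties in that argument. First, the four vectors of Proposition 1, in the order listed there, satisfy $x_1-x_2-x_3+x_4=0$. They are therefore dependent, although Proposition 2 does not really need independence. Second, $\Omega_2$ has boundary points on neither of the two pieces, such as $(0,0,\bar\ell,\underline v)$ when $\bar\ell>0$ and $0<\underline v<v^{nom}$. These points are not examined in [3], whereas part (ii) accounts for every constraint in (2).

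**Arbitrary line ratings**

If the right side of (3b) is written as $\bar\ell\,\bar v+\bar S^2$, the only relation between the ratings that the proof uses is $\bar S^2\ge\bar\ell\,\underline v$. When this relation fails, every point of $\Omega_0$ has $\ell\le\bar S^2/\underline v<\bar\ell$. Lowering $\bar\ell$ to $\bar S^2/\underline v$ then restores it without changing $\Omega_0$. The same proof therefore gives the hull when the current and thermal limits are chosen independently.

## IV. CONCLUSIONS

The convex hull theorem of Li and Vittal follows from the product form (4) of its linear cut. A point of the relaxation with $\ell v>\bar S^2$ can slide parallel to the cut, and every other point lies in a disc whose rim is feasible. Like the original theorem, the result concerns a single branch equation. The hull of the complete network model, and that of the storage loss equation discussed separately in [3], are different questions and are not treated here.
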